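# Sandwiched Simplices, Hollow Matrices and Sharp Bounds on the Topology of the Space of Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V$ be an $n\times m$ stochastic matrix of rank $r\ge3$. Let $SF(V)$ be the space of factorisations $V=UW$ into stochastic matrices of sizes $n\times r$ and $r\times m$, modulo the symmetric group $S_r$. Mond, Smith and van Straten described its homotopy type when $r=3$ and when $V$ is "small". In general they showed that its cohomology vanishes above degree $r^2-3r+1$. We show that the optimal degree is about half of this, and we sharpen their other two results.

**Theorem 0.1** *Put $k=\binom r2-2$.*

1. *$SF(V)$ is homotopy-equivalent to a finite CW complex of dimension at most $k$. Up to homotopy, $O(r-1)/S_r$ is obtained from $SF(V)$ by attaching cells of dimension at most $k$.*
2. *If $r\ge4$, the homology and cohomology of $SF(V)$, with any constant coefficients, vanish above degree $\binom r2-3$.*
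3. *For all $n,m\ge r\ge4$ there is a positive $V$ for which $SF(V)$ has non-zero rational homology in degree $\binom r2-3$.*

**Theorem 0.2** *In rank 3, the upper bound $n+m$ for the number of connected components of $SF(V)$ is attained if and only if $n,m\ge4$.*

Allowing negative entries in $U$ and $W$ enlarges $SF(V)$ to a space $SF^\pm(V)\simeq O(r-1)/S_r$. For $0<\eta<1$, call a matrix *$\eta$-small* if its entries have the form $x_iy_j(1+e_{ij})$ with $x_i,y_j>0$ and $|e_{ij}|\le\eta$.

**Theorem 0.3** *If $V$ is $r^{-3/2}$-small, the inclusion $SF(V)\subset SF^\pm(V)$ is a homotopy-equivalence. The supremum of the $\eta$ for which this holds for all $\eta$-small $V$ of rank $r$ is $(2+o(1))\,r^{-3/2}$ as $r\to\infty$.*

**Key words:** stochastic matrices, non-negative rank, Morse index, nested polytopes

## 1 Introduction

Suppose $V$ is the table of conditional probabilities of one discrete random variable given another. A stochastic factorisation of $V$ describes a hidden variable, given which the two are independent. The hidden variable needs at least $r$ states, and $SF(V)$ is the space of explanations which use exactly $r$.

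Its topology was studied by Mond, Smith and van Straten [11]. They proved that in rank 3 it is homotopy-equivalent either to a circle or to a set of at most $n+m$ points. They gave extremal examples with $n=m$, and left the case $n\ne m$ open. They also found the homotopy type $O(r-1)/S_r$ once the columns of a given matrix are contracted far enough towards a common direction, without saying how far. For general $V$ they proved the vanishing theorem quoted above.

Theorem 0.1 extends the rank 3 description, where $k=1$, to every rank. The highest degrees in which cohomology is allowed compare as follows.

| rank $r$ | 4 | 5 | 6 | 10 |
|---|---|---|---|---|
| bound of [11] | 5 | 11 | 19 | 71 |
| optimal bound | 3 | 7 | 12 | 42 |

Later work has concerned the boundary of the set of factorisable matrices [9] and the rigidity of factorisations [8]. There are also universality theorems, in which the size of the factorisation is unbounded [14], [5]. Simplices between two ellipsoids are treated in [6]. We know of no earlier improvement of the three results of [11] just described.

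### 1.1 What the theorems say to a statistician

Theorem 0.3 gives a test which does not depend on the size of the table. If a table of rank $r$ is within relative error $r^{-3/2}$ of independence, then explanations with $r$ states exist, and any two can be deformed into one another up to relabelling. Theorem 0.2 shows that with three hidden states, the worst fragmentation allowed by [11] occurs for every size of table from $4\times4$ upwards.

### 1.2 Why should half of the dimensions disappear?

As in [11], we apply Morse theory to a function measuring how tightly a simplex fits between two convex bodies. The new ingredient is a calculation of the second variation. Each critical point determines a non-negative matrix $Z$ with zero diagonal, and its index is controlled by the quadratic form $X\mapsto\operatorname{tr}(ZX^2)$. This form has nearly as many negative squares as positive ones.

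The mechanism resembles the Andreotti–Frankel proof of the Lefschetz theorem ([10], §7). Our first-order calculation is that of the infinitesimal motions of Krone and Kubjas [8].

Sections 2–4 prove the bounds, and Section 5 constructs the examples which show that they are sharp.

## 2 Factorisations, Simplices and Smooth Bodies

Put $d=r-1$. We write $\mathbf 1$ and $J$ for the vector and the square matrix whose entries are all 1.

A point of $SF^\pm(V)$ is an unordered basis $u_1,\dots,u_r$ of the column space of $V$ with $\sum u_i=\mathbf 1$. These vectors are the columns of $U$, and they determine $W$. The group $S_r$ acts freely on ordered bases. An equivariant map between the spaces considered below which is a homotopy-equivalence therefore induces one between the quotients.

Write $u_i=p_i\mathbf 1+w_i$, where $w_i$ has coordinate sum zero. Identify the space of such vectors in the column space with $\mathbb R^d$. The ordered bases then form the product
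$$\Big\{p:\sum p_i=1\Big\}\times\operatorname{Iso}(\mathbb R^r/\mathbb R\mathbf 1,\mathbb R^d).$$
Let $Y$ be the open subset where all $p_i>0$. Contracting the first factor and using polar decomposition in the second gives
$$Y/S_r\simeq SF^\pm(V)\simeq O(d)/S_r. \tag{1}$$

The points $v_i=w_i/p_i$ are the vertices of a simplex $T$, in which the origin has barycentric coordinates $p_i$. Thus $Y$ is the manifold, of dimension $r(r-1)$, of ordered simplices with the origin in their interior. Let $f_j$ be the linear form which equals 1 on the facet of $T$ opposite $v_j$.

Identify $x\in\mathbb R^d$ with the ray through $\mathbf 1+x$. The cone generated by the columns of $V$ then becomes a polytope $P$, and the cone of non-negative vectors becomes a polytope $Q\supset P$. The origin is interior to $P$. We recall the geometric model of [3] and [11], §2.

**Proposition 2.1** *$SF(V)=\Delta/S_r$, where $\Delta=\{T\in Y:P\subset T\subset Q\}$.* □

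Indeed, $U\ge0$ says that every $v_i$ lies in $Q$, and $W\ge0$ says that every $f_j$ lies in the polar body $P^\circ$.

We shall use a standard consequence of the triangulation of semi-algebraic functions [13]:

(S) *Let $G$ be a continuous semi-algebraic function on a compact semi-algebraic set, and let $a\in\mathbb R$. For small $\delta>0$ the inclusions $\{G\le a\}\subset\{G<a+\delta\}\subset\{G\le a+\delta\}$ and $\{G\ge a+\delta\}\subset\{G>a\}$ are homotopy-equivalences.*

By a *smooth gauge* we mean the gauge function of a semi-algebraic convex body which has the origin in its interior and has smooth boundary of positive curvature.

**Lemma 2.2** *There are smooth gauges $\alpha,\beta$, with $\alpha\le1$ on $Q$ and $\beta\le1$ on $P^\circ$, having the following property. Define functions on $Y$ by*
$$g_i=\alpha(v_i),\qquad g_{r+j}=\beta(f_j),\qquad F=\max(g_1,\dots,g_{2r}).$$
*Then $F$ has compact sublevel sets, and $\Delta\subset\{F\le c\}$ is a homotopy-equivalence for all $c>1$ close to 1.*

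**Proof** The simplices sandwiched between two convex bodies with the origin in their interiors form a compact set. This gives compactness of all the sublevel sets which occur here.

Write the facet inequalities of $Q$ as $\ell\le1$, and let $b$ run over the vertices of $P$. Let $F_0$ be the maximum of all the $\ell(v_i)$ and $f_j(b)$. By (S), $\Delta=\{F_0\le1\}\subset\{F_0<t\}$ is an equivalence for some $t>1$.

On $\{F_0\le t\}$, let $G$ be the minimum of the $2r$ products
$$\prod_\ell\big(1-\ell(v_i)/t\big),\qquad\prod_b\big(1-f_j(b)/t\big).$$
For small $\varepsilon>0$ we have $\Delta\subset\{G\ge\varepsilon\}\subset\{G>0\}=\{F_0<t\}$. The second inclusion is an equivalence by (S), and hence so is the first.

Take $\alpha$ to be the gauge of $\{x\in tQ:\prod(1-\ell(x)/t)\ge\varepsilon\}$, and define $\beta$ in the same way from $P^\circ$. These are smooth gauges, because the logarithm of each product has negative definite Hessian. Now $\{F\le1\}=\{G\ge\varepsilon\}$, and we finish by applying (S) to $F$. □

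## 3 Topology of the Space of Explanations in Arbitrary Rank

A matrix is *hollow* if its diagonal is zero. Let $\mathcal H_r$ be the set of hollow $r\times r$ matrices whose other entries are positive, and let $\mathcal D$ be the space of diagonal matrices. For $Z\in\mathcal H_r$ put
$$q_Z(X)=\operatorname{tr}(ZX^2),\qquad K_Z=\{X: ZX\text{ and }XZ\text{ are hollow}\}.$$

### 3.1 Reduction to a smooth function

Fix $T\in Y$, put $c=F(T)$, and call $g_i$ *active* if $g_i(T)=c$. For active $g_i$ and $g_{r+j}$, put $a_i=d\alpha(v_i)$ and $b_j=d\beta(f_j)\in\mathbb R^d$, and define
$$A_{il}=c-a_i(v_l),\qquad B_{lj}=\frac{p_l}{p_j}\big(c-f_l(b_j)\big).$$
Set the remaining rows of $A$ and columns of $B$ equal to zero. Both matrices are hollow, by Euler's identity. By strict convexity, the off-diagonal entries in the active rows of $A$ and the active columns of $B$ are positive. An active column $j$ of $B$ is $c/p_j$ times the vector of barycentric coordinates of $b_j/c$.

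Let $T(s)$ be a smooth path with $T(0)=T$. Let the columns of $C(s)$ be the barycentric coordinates of its vertices with respect to $T$. The matrix $X=C'(0)$ has zero column sums, and we use it to represent the tangent vector.

The $j$-th barycentric coordinate function of $T(s)$ is $p_j(s)(1-f_j(s))$. Taylor's formula therefore gives, for the active functions,
$$
\begin{aligned}
g_i(T(s))&=c-(AC(s))_{ii}+\tfrac12s^2\,d^2\alpha(v_i',v_i')+O(s^3),\\
g_{r+j}(T(s))&=c-\frac{p_j}{p_j(s)}\,(C(s)^{-1}B)_{jj}+\tfrac12s^2\,d^2\beta(f_j',f_j')+O(s^3).
\end{aligned}\tag{2}
$$
In particular $dg_i(X)=-(AX)_{ii}$ and $dg_{r+j}(X)=(XB)_{jj}$.

**Lemma 3.1** *Suppose $\sum\lambda_i\,dg_i+\sum\mu_j\,dg_{r+j}=0$ is a non-trivial relation among the active differentials. Then all $2r$ functions are active, and the coefficients are non-zero and of one sign. The relation is unique up to scale, and*
$$\operatorname{diag}(\lambda)A=B\operatorname{diag}(\mu).\tag{3}$$

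**Proof** Give the inactive functions coefficient zero. The linear form $\operatorname{tr}\big(X(B\operatorname{diag}(\mu)-\operatorname{diag}(\lambda)A)\big)$ vanishes when $X$ has zero column sums. By hollowness it also vanishes on $\mathcal D$. These two subspaces span all matrices, which proves (3).

It follows that $\operatorname{sign}\lambda_i=\operatorname{sign}\mu_j$ whenever $i\ne j$. Since $r\ge3$, all the signs agree. Two independent relations would have a non-trivial combination with a zero coefficient, which is impossible. □

Let $M\subset Y$ be the set where $g_1=\dots=g_{2r}$. No non-trivial relation has coefficient sum zero, so $M$ is a smooth manifold of dimension $r^2-3r+1$. The restriction $F|_M$ is smooth.

**Proposition 3.2** *$Y$ deformation-retracts onto $M$ by a homotopy along which $F$ does not increase.*

**Proof** Write $g=(g_1,\dots,g_{2r})$, and let $\bar g$ be its image in $\mathbb R^{2r}/\mathbb R\mathbf 1$. By 3.1, near any point of $M$ there is a smooth distribution of rank $2r-1$ which $dg$ maps isomorphically onto hyperplanes with positive normal vectors. Scale these normals $\nu$ to have sum 1. There is then a unique vector field $\theta$ in the distribution with
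$$dg(\theta)=(\nu\cdot g)\mathbf 1-g.\tag{4}$$
It vanishes on $M$, and off $M$ it strictly decreases every active function.

Near a point outside $M$ the active differentials are independent. So there too, some vector field strictly decreases every active function. A partition of unity now gives a field $\theta$ on $Y$ which has this property off $M$, vanishes on $M$, and satisfies an equation of the form (4) near $M$.

Its flow does not increase $F$, and so exists for all positive time. Fix a sublevel set of $F$ and a small $\delta>0$. Where $|\bar g|\ge\delta$, the function $F$ decreases at a rate bounded away from zero. Every trajectory therefore reaches $\{|\bar g|\le\delta\}$ in bounded time. In that region $d\bar g(\theta)=-\bar g$ and $|\theta|=O(|\bar g|)$. Hence the flow converges, uniformly on the sublevel set, to a retraction onto $M$. □

### 3.2 The index of a critical point

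At a critical point of $F|_M$ the differentials $dg_i$ are dependent. Normalise the relation to have coefficient sum 1, and let $Z\in\mathcal H_r$ be the matrix (3).

**Lemma 3.3** *At a critical point of $F|_M$, the tangent space of $M$ lies in $K_Z$. Every non-zero tangent vector $X$ satisfies $\frac12\operatorname{Hess}(F|_M)(X,X)>-q_Z(X)$.*

**Proof** Every $dg_i$ vanishes on the tangent space, and this says that $X\in K_Z$.

Along a path in $M$, all the functions in (2) equal $F$. Also $(C^{-1}B)_{jj}=O(s^2)$, so the factors $p_j/p_j(s)$ may be omitted. Adding the equations with weights $\lambda_i,\mu_j$ gives
$$F(T(s))=c-\operatorname{tr}\big(Z(C+C^{-1})\big)+\kappa s^2+O(s^3),$$
where $\kappa$ collects the second derivatives of the gauges. Each $v_i'$ is tangent to a level set of $\alpha$, and not all of them vanish, so $\kappa>0$. Finally, $C+C^{-1}=2I+s^2X^2+O(s^3)$ and $\operatorname{tr}Z=0$. □

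Put $L_ZX=ZX+XZ$. The bilinear form belonging to $q_Z$ is $\frac12\operatorname{tr}(X\,L_ZX')$. Taking orthogonal complements with respect to it, we have
$$\mathcal D\subset K_Z\subset\mathcal D^\perp=\{X:L_ZX\text{ is hollow}\}.$$
The *positive index* of a quadratic form is the largest dimension of a subspace on which it is positive definite.

**Lemma 3.4** *Let $Z\in\mathcal H_r$.*

1. *If $Z$ has distinct eigenvalues and $L_Z$ is invertible, then $q_Z$ is non-degenerate on $\mathcal D^\perp/\mathcal D$. Its positive index there is $\binom r2-n_-$, where $n_-$ is the number of eigenvalues of $Z$ with negative real part.*
2. *In all cases, the positive index of $q_Z$ on $K_Z$ is at most $k$.*

**Proof** (1) The form $q_Z$ is non-degenerate on the space of all matrices. No two eigenvalues sum to zero, so none lies on the imaginary axis. Put $n_+=r-n_-$.

To find the signature, conjugate $Z$ to real block diagonal form, with blocks of sizes 1 and 2, and decompose $X$ accordingly. The following pieces are mutually orthogonal.

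- A pair of opposite off-diagonal blocks has an isotropic subspace of half its dimension, and contributes 0.
- A diagonal block with real eigenvalue $\lambda$ contributes $\operatorname{sign}\lambda$.
- On a diagonal block of size 2, regard $Z$ as multiplication by $\lambda$ on $\mathbb C$, and write $Xz=uz+w\bar z$. Then $q_Z=2\operatorname{Re}(\lambda u^2)+2|w|^2\operatorname{Re}\lambda$, which contributes $2\operatorname{sign}\operatorname{Re}\lambda$.

The signature is thus $n_+-n_-$, and the positive index is $\binom r2+n_+$. As $\mathcal D$ is isotropic of dimension $r$, passing to $\mathcal D^\perp/\mathcal D$ lowers the positive index by $r$.

(2) In the situation of (1) we have $n_-\ge2$. For if only one eigenvalue had negative real part, then $\operatorname{tr}Z=0$ and $r\ge3$ would force its modulus to exceed the Perron root. This gives the bound $k$ on $\mathcal D^\perp$.

The hypotheses of (1) hold on a dense subset of $\mathcal H_r$. Indeed, each is the non-vanishing of a polynomial on the space of hollow matrices. A cyclic permutation matrix satisfies the first, and $J-I$ satisfies the second.

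Moreover $L_Z$ is injective on $\mathcal D$ for every $Z\in\mathcal H_r$, since $d_i+d_j=0$ for all $i\ne j$ forces all $d_i=0$. Hence $\mathcal D^\perp$ varies continuously with $Z$. The positive index is lower semicontinuous, so the bound holds throughout $\mathcal H_r$. □

**Proof of Theorem 0.1, parts 1 and 2** Choose $c$ in 2.2 to be a regular value of $F|_M$. By (1), 2.2 and 3.2, the inclusion $SF(V)\subset SF^\pm(V)$ is homotopy-equivalent to the inclusion of the sublevel set $\{F\le c\}$ in $M/S_r$.

By 3.3 and 3.4, the Hessian at any critical point has at most $k$ non-positive eigenvalues. This property of a function is open in the strong $C^2$ topology. We may therefore replace $F$ by a nearby proper Morse function on $M/S_r$, with the same sublevel set at $c$, all of whose indices are at most $k$ ([7], Chapter 6). Part 1 now follows from [10], §3.

Consequently, for $i\ge k$, the group $H_i(SF(V))$ injects into $H_i(O(d)/S_r)$, and $H^i(SF(V))$ is a quotient of $H^i(O(d)/S_r)$. The manifold $O(d)/S_r$ has dimension $\binom{r-1}2=k-(r-3)$. When $r\ge4$ these groups therefore vanish. □

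When $r=3$, the space $M/S_3$ is a 1-manifold homotopy-equivalent to a circle, and hence is a circle. So we recover the dichotomy of [11].

### 3.3 Small matrices

**Lemma 3.5** *If $Z\in\mathcal H_r$ and $Z^2$ is $\eta$-small, then*
$$2\le d^{3/2}\Big(\eta+\frac{\eta^2}{(1-\eta)^2}\Big)+2r\eta.\tag{5}$$

**Proof** After scaling $Z$ and conjugating it by a positive diagonal matrix, we have $Z^2=uu^t+E$, where $u$ is a positive unit vector and $|E_{ij}|\le\eta u_iu_j$. The Frobenius norm of $E$ and $|\operatorname{tr}E|$ are then at most $\eta$.

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $Z$, with $\lambda_1$ the Perron root and $w$ its unit eigenvector. We have $\lambda_1^2\ge1-\eta$. The equation $\lambda_1^2w=(u\cdot w)u+Ew$ shows that the sine of the angle between $u$ and $w$ is at most $\eta/(1-\eta)$.

The compression of $Z^2$ to $w^\perp$ thus has Frobenius norm at most $\eta'=\eta+\eta^2/(1-\eta)^2$. Its eigenvalues are $\lambda_2^2,\dots,\lambda_r^2$, so Schur's inequality gives $\sum_{i\ge2}|\lambda_i|^4\le\eta'^2$. Also
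$$\sum_{i\ge2}\lambda_i=-\lambda_1,\qquad\sum_{i\ge2}\lambda_i^2=\operatorname{tr}Z^2-\lambda_1^2\le2\eta.$$
Two applications of the Cauchy–Schwarz inequality give
$$\frac{2(1-\eta)}d\le2\sum_{i\ge2}(\operatorname{Re}\lambda_i)^2=\sum_{i\ge2}|\lambda_i|^2+\sum_{i\ge2}\lambda_i^2\le\sqrt d\,\eta'+2\eta,$$
which rearranges to (5). □

**Proposition 3.6** *If $V$ is $\eta$-small and (5) fails, then $SF(V)\subset SF^\pm(V)$ is a homotopy-equivalence.*

**Proof** It suffices to show that $F|_M$ has no critical value $c\ge1$. At such a critical point, the affine function $c-a_i$ is non-negative on $Q$. By Farkas' lemma it is a non-negative combination of the $n$ coordinates of $\mathbf 1+x$. The point $b_j/c$ lies in $P$, because $f(b_j)\le\beta(f)\le1$ for $f\in P^\circ$.

Now $(AB)_{ij}$ is a positive multiple of the value of $c-a_i$ at $b_j/c$, with a factor depending only on $j$. Hence
$$Z^2=\operatorname{diag}(\lambda)AB\operatorname{diag}(\mu)=A'VB',$$
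where $A',B'\ge0$, no row of $A'$ is zero, and no column of $B'$ is zero. Such a product is again $\eta$-small, since its relative errors are weighted averages of those of $V$. This contradicts 3.5. □

At $\eta=r^{-3/2}<\frac15$, the right side of (5) is at most $\frac{21}{16}(1-1/r)^{3/2}+2/\sqrt r$. For $r=3$ this is less than $1.9$. For $r\ge4$ it is at most $\frac{21}{16}(1-1/r)+2/\sqrt r\le\frac{127}{64}$. So (5) fails.

At $\eta=\gamma r^{-3/2}$, with $\gamma$ fixed, the right side of (5) tends to $\gamma$. This proves Theorem 0.3, apart from the upper bound on the supremum, which is proved in §5.2.

## 4 Counting Components in Rank 3

Let $P\subset\operatorname{int}Q$ be convex polygons. We use the supporting chord construction of [1], whose local form appears in [11], §4.

Parametrise $\partial Q$ anticlockwise by $\mathbb R/\mathbb Z$. From $x\in\partial Q$ draw the chord which touches $P$ and has $P$ on its left, and call its other end $\varphi(x)$. Lift $\varphi$ to an increasing homeomorphism of $\mathbb R$ with $x<\varphi x<\varphi^2x<x+1$, and set
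$$E=\{x:\varphi^3x\ge x+1\}.$$
The map $\varphi$ permutes the finitely many components of $E/\mathbb Z$. Their endpoints satisfy $\varphi^3x=x+1$. So unless $E=\mathbb R$, every orbit consists of three components.

**Lemma 4.1** *The components of the space of unordered triangles between $P$ and $Q$ correspond bijectively to these orbits. The vertices of a sandwiched triangle inscribed in $Q$ lie in the corresponding orbit.*

**Proof** Pushing vertices radially outwards retracts the space onto the inscribed triangles. Mark one vertex, and write the vertices in anticlockwise order as $x,\varphi y,\varphi^2z$. The triangles containing $P$ are described by
$$z\le y\le x\le\varphi^3z-1.$$
These inequalities put $x,y,z$ in one component of $E$. Sliding $x$ and $y$ to $z$ retracts the space of marked triangles onto $E/\mathbb Z$. Moving the mark to the next vertex acts on components by $\varphi$. □

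Call $x$ a *vertex event* if it is a vertex of $Q$, and an *edge event* if the chord from $x$ contains an edge of $P$.

Polarity sends supporting lines of $P$ to points of $\partial P^\circ$. It conjugates $\varphi$ to the corresponding map for $Q^\circ\subset P^\circ$. Up to an application of $\varphi^{-1}$, it exchanges the two kinds of event.

The next lemma is a global version of the convexity observed in [11], Lemma 4.3.

**Lemma 4.2** *Let $a<b$ satisfy $\varphi^3a=a+1$ and $\varphi^3b=b+1$. Suppose that the open arc $(a,b)$ and its images under $\varphi$ and $\varphi^2$ contain no event. Then $(a,b)\cap E=\emptyset$.*

**Proof** The three closed arcs lie in edges of $Q$, on which affine functions $\ell_1,\ell_2,\ell_3$, non-negative on $Q$, respectively vanish. Each point of one arc is joined to both other arcs by chords through the interior of $Q$. So $\ell_j>0$ on the $i$-th arc when $j\ne i$.

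For points $v_i$ on the three arcs, the matrix $A_{ij}=\ell_i(v_j)$ lies in $\mathcal H_3$ and is therefore invertible. Thus $(\ell_1:\ell_2:\ell_3)$ are homogeneous coordinates.

On the $i$-th arc use the parameter $t_i=\ell_{i-1}/\ell_{i+1}$, with indices modulo 3. It increases anticlockwise. Indeed, the anticlockwise direction at $v_1$ is $A_{13}(v_2-v_1)-A_{12}(v_3-v_1)$. The derivative of $\log t_1$ in this direction is $A_{13}A_{32}/A_{31}+A_{12}A_{23}/A_{21}>0$.

All chords from the first arc pass through one vertex $(b_1:b_2:b_3)$ of $P$, with all $b_i>0$. Collinearity with $(0:1:t_1)$ and $(t_2:0:1)$ gives
$$t_2=\frac{b_1}{b_3-b_2t_1},$$
which is increasing and strictly convex. The same holds for the other two steps. Their composite is strictly convex and fixes both ends of the arc, so between the ends it lies below the identity. □

**Corollary 4.3** *If $V$ has rank 3 and $n=3$, then $SF(V)$ has at most $m+1$ components. If $m=3$, it has at most $n+1$.*

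**Proof** Shrink $P$ slightly towards the origin. By (S) the number of components is unchanged, and each component now contains a triangle with the new $P$ in its interior. Unless $E=\mathbb R$, when the space is connected, the components of $E$ are therefore intervals $[a,b]$ with $a<b$. By 4.2, each orbit of components contains an event.

If $n=3$ then $Q$ is itself a sandwiched triangle, so the three vertex events lie in a single orbit. There are at most $m$ edge events. The case $m=3$ follows by polarity. □

This proves the "only if" part of Theorem 0.2. In particular, the assertion of sharpness for $n=m$ in [11] must be read with $n\ge4$.

## 5 Extremal Configurations

### 5.1 Homology in the highest degree

Say that $Z\in\mathcal H_r$ has *type $j$* if it is invertible and $q_Z$ is non-degenerate on $K_Z/\mathcal D$, with positive index $j$. Positive scaling and conjugation by a positive diagonal matrix preserve the type, and also preserve $\eta$-smallness of $Z^2$. By the Perron–Frobenius theorem we can use them to make $Z$ stochastic.

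**Lemma 5.1** *Let $Z$ be stochastic and of type $j$. Put $V=Z^2$ and $V_\delta=(1+\delta)V-\delta J/r$. For small $\delta>0$, the matrix $V_\delta$ is positive, stochastic and invertible, $SF(V_\delta)\subset SF(V)$, and*
$$H_j\big(SF(V),SF(V_\delta);\mathbb Q\big)\ne0.$$

**Proof** The first assertion holds because $V$ is positive and invertible. If $V=UW$, then $V_\delta=U\big((1+\delta)W-\delta J/r\big)$. So $SF(V_\delta)$ is the subset of $SF(V)$ on which all entries of $W$ are at least $\delta/(r+r\delta)$. It omits the point $T_0=(Z,Z)$.

Near $T_0$, parametrise $SF^\pm(V)$ by the pairs $(ZC,C^{-1}Z)$, rescaled to have row sums 1, where $C=I+X$ and $X$ is small and hollow. The subset $SF(V)$ is defined by the non-negativity of the $2r$ functions
$$s_i=(ZC)_{ii},\qquad s_{r+i}=(C^{-1}Z)_{ii}.$$
Their sum is $\sigma=q_Z(X)+O(|X|^3)$. As in 3.1, the only relation among their differentials at $X=0$ is that the sum vanishes. The common kernel of the differentials consists of the hollow matrices in $K_Z$, and is isomorphic to $K_Z/\mathcal D$.

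By the Morse lemma we can complete $s=(s_1,\dots,s_{2r-1})$ to local coordinates $(s,y,z)$, with $y\in\mathbb R^j$, such that $\sigma(0,y,z)=|y|^2-|z|^2$. Since $d\sigma(0)=0$, on a small neighbourhood we have
$$|\sigma(s,y,z)-\sigma(0,y,z)|\le\tfrac12\|s\|_1.$$
In these coordinates $SF(V)$ is given by $s\ge0$ and $\sigma\ge\|s\|_1$. On it, therefore, $|y|^2-|z|^2\ge\frac12\|s\|_1$, and so $y$ vanishes only at $T_0$.

Consider a small $j$-disc given by $z=0$ and $s_i=|y|^2/(4r)$ for $i<2r$. On it $s_{2r}\ge|y|^2/4$, so all its points except $T_0$ are strictly positive factorisations. For small $\delta$ its boundary lies in $SF(V_\delta)$, and it defines a relative homology class.

Map this class to $H_j(SF(V),SF(V)\setminus T_0)$, and then by excision and $y$ to $H_j(\mathbb R^j,\mathbb R^j\setminus0)$. The image is a generator, so the class is non-zero. □

We need a matrix of type $k$. Hollow non-negative symmetric matrices with only two non-positive eigenvalues are known [2], but we must also control the passage from $\mathcal D^\perp$ to $K_Z$. Our examples are built by repeatedly splitting one state into two.

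Let $\mathcal U_r$ be the open set of real $r\times r$ matrices with distinct real eigenvalues $\lambda_i$ such that $\lambda_i+\lambda_j\ne0$ for $i\ne j$. One eigenvalue may be zero. For $Z\in\mathcal U_r$, with spectral projections $\Pi_i$, define a symmetric bilinear form
$$\Gamma_Z(N,N')=\sum_{i,j}h_{ij}\operatorname{tr}(\Pi_iN\Pi_jN'),\qquad h_{ii}=\frac{\lambda_i}2,\quad h_{ij}=\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\quad(i\ne j).$$
It depends smoothly on $Z$. Call $Z\in\mathcal H_r\cap\mathcal U_r$ *extremal* if it has exactly two negative eigenvalues and $\Gamma_Z$ is negative definite on some hyperplane of $\mathcal D$.

**Lemma 5.2** *An invertible extremal matrix has type $k$.*

**Proof** By 3.4, the form $q_Z$ on $\mathcal D^\perp/\mathcal D$ is non-degenerate with positive index $k$.

For $D\in\mathcal D$ put $X_D=L_Z^{-1}(ZD)$. The product of $X$ and $X_D$ under $q_Z$ is $\frac12\operatorname{tr}(XZD)$. Hence $X_D\in\mathcal D^\perp$, and $K_Z$ is the orthogonal complement in $\mathcal D^\perp$ of all the $X_D$.

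Calculating in an eigenbasis gives $q_Z(X_D)=\frac12\Gamma_Z(D,D)$. Since $X_I=I/2\in\mathcal D$, the $X_D$ span a negative definite subspace of $\mathcal D^\perp/\mathcal D$, of dimension $r-1$. Its orthogonal complement is non-degenerate and still has positive index $k$. □

**Proposition 5.3** *Invertible extremal matrices exist for every $r\ge4$.*

**Proof** We construct, by induction on $r$, a singular extremal matrix whose spectral projection $\Pi$ for the eigenvalue 0 satisfies
$$0<\Pi_{11}<1,\qquad\Pi_{21}\ne0.\tag{6}$$
The invertible matrices appear in Step 2.

*Step 1: The case $r=4$.* Take
$$Z=\begin{pmatrix}0&3&2&1\\3&0&1&2\\2&1&0&3\\1&2&3&0\end{pmatrix}.$$
The vectors $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$ have eigenvalues $6,0,-2,-4$. The diagonal matrices formed from the last three vectors are $\Gamma_Z$-orthogonal, and $\Gamma_Z$ takes the values $-\frac83,-6,-24$ on them. Also $\Pi_{11}=\Pi_{21}=\frac14$.

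*Step 2: Making the zero eigenvalue positive.* Suppose we have a singular extremal matrix of size $r$ satisfying (6). Varying the entry $Z_{12}$ moves the zero eigenvalue at the rate $\Pi_{21}\ne0$. We obtain a smooth family $Z=Z(\tau)$ in which this eigenvalue equals $\tau$. For small $\tau>0$, the matrix $Z$ is invertible and extremal.

*Step 3: One more negative direction.* Let $\Pi$ now be the projection for the eigenvalue $\tau$, and put $\pi=\Pi_{11}$. Define
$$\xi=\Pi e_1-\frac{\tau\pi}{Z_{12}}e_2,\qquad\omega^t=-e_1^t\Pi+\frac{\tau\pi}{Z_{21}}e_2^t,\qquad N=\xi e_1^t+e_1\omega^t.$$
Then, for small $\tau>0$,
$$e_1^tZ\xi=\omega^tZe_1=0,\qquad\kappa:=-\omega^tZ\xi=\tau\pi+O(\tau^2)>0.\tag{7}$$

We have $N=N_0+O(\tau)$, where $N_0=\Pi e_1e_1^t-e_1e_1^t\Pi$. The only non-zero spectral blocks of $N_0$ join $\tau$ to another eigenvalue, and their coefficients $h_{ij}$ are $\tau+O(\tau^2)$. It follows that $\Gamma_Z(N_0,\cdot)=O(\tau)$, and that
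$$\Gamma_Z(N_0,N_0)=-2\tau\pi\sum_{\Pi_j\ne\Pi}(\Pi_j)_{11}+O(\tau^2).$$
Therefore
$$\Gamma_Z(N,N)=-2\tau\pi(1-\pi)+O(\tau^2),\qquad\Gamma_Z(N,\cdot)=O(\tau).$$

The form $\Gamma_Z$ is negative definite on a fixed hyperplane $\mathfrak h\subset\mathcal D$, uniformly as $\tau\to0$. Making $N$ orthogonal to $\mathfrak h$ changes $\Gamma_Z(N,N)$ by only $O(\tau^2)$. So for small $\tau>0$, the space $\mathfrak h+\mathbb RN$ is negative definite and has dimension $r$. Fix such a $\tau$.

*Step 4: Splitting the first state.* By (7), the forms $e_1^tZ$ and $\omega^tZ$ are independent. Choose $\zeta$ with $e_1^tZ\zeta=\kappa$ and $\omega^tZ\zeta=0$. Set
$$x_\pm=\frac{e_1\pm\varepsilon\xi+\varepsilon^2\zeta}{\sqrt2},\qquad y_\pm=\frac{e_1\pm\varepsilon\omega}{\sqrt2}.$$
Form the $r\times(r+1)$ matrices $R=(x_+,x_-,e_2,\dots,e_r)$ and $S=(y_+,y_-,e_2,\dots,e_r)$, and put $Z'=S^tZR$. By (7),
$$y_\pm^tZx_\pm=0,\qquad y_\pm^tZx_\mp=\varepsilon^2\kappa.$$
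So $Z'\in\mathcal H_{r+1}$ for small $\varepsilon>0$.

The spectrum of $Z'$ consists of 0 and the spectrum of $\Lambda=ZRS^t$, and $\Lambda\to Z$ as $\varepsilon\to0$. Thus $Z'\in\mathcal U_{r+1}$, and it has exactly two negative eigenvalues. At $\varepsilon=0$ its left and right kernels are spanned by $(1,-1,0,\dots,0)$. So (6) holds for small $\varepsilon$.

If $\Lambda$ has eigenvalues $\lambda_i$ and spectral projections $\Pi_i$, the corresponding projections of $Z'$ are $S^t\Pi_iZR/\lambda_i$. The eigenvalue 0 contributes nothing to $\Gamma_{Z'}$. Substitution gives
$$\Gamma_{Z'}(D,D)=\Gamma_\Lambda(\hat D,\hat D),\qquad\hat D=(RS^t)^{-1}RDS^t.$$
For $D=\operatorname{diag}(d_1+t/\varepsilon,\ d_1-t/\varepsilon,\ d_2,\dots,d_r)$ we have
$$\hat D\longrightarrow\operatorname{diag}(d_1,\dots,d_r)+tN\qquad(\varepsilon\to0).$$
By Step 3, for small $\varepsilon$ the form $\Gamma_{Z'}$ is negative definite on an $r$-dimensional space of diagonal matrices. So $Z'$ is extremal, and the induction is complete. □

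**Proof of Theorem 0.1, part 3** By 5.2 and 5.3 we may apply 5.1 with $j=k$. By part 2, $H_k(SF(V);\mathbb Q)=0$. The non-zero group $H_k(SF(V),SF(V_\delta);\mathbb Q)$ therefore injects into $H_{k-1}(SF(V_\delta);\mathbb Q)$.

This gives an $r\times r$ example. Repeating a row, or splitting a column into two proportional columns, does not change the space of factorisations. Hence there are examples of every larger size. □

### 5.2 The threshold for smallness

**End of the proof of Theorem 0.3** Let $r\ge4$. The space $K_Z$ has constant dimension and depends analytically on $Z$ in the connected set $\mathcal H_r$. By 5.2 and 5.3 some $Z$ has a type. So the matrices which have a type are dense in $\mathcal H_r$.

Let $p\le r$ be a prime with $p\equiv3\pmod4$. Let $\Omega$ be Paley's matrix of Legendre symbols $\left(\frac{i-j}p\right)$, which satisfies $\Omega J=J\Omega=0$ and $\Omega^2=J-pI$ [12]. Then $Z_0=J-I+\Omega/\sqrt p$ lies in $\mathcal H_p$, and
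$$Z_0^2=\frac{(p-1)^2}pJ-\frac2{\sqrt p}\,\Omega.$$
Thus $Z_0^2$ is $\eta_0$-small, where $\eta_0=2\sqrt p/(p-1)^2$.

Choose a surjection $\psi:\{1,\dots,r\}\to\{1,\dots,p\}$. The $r\times r$ matrix with entries $(Z_0)_{\psi(i)\psi(j)}/|\psi^{-1}(\psi(j))|$ lies in the closure of $\mathcal H_r$, and its square is also $\eta_0$-small.

Given $\eta\in(\eta_0,1)$, perturb this matrix to one which has a type, make it stochastic, and apply 5.1. We obtain $\eta$-small matrices $V,V_\delta$ of rank $r$ for which $SF(V_\delta)\subset SF(V)$ is not a homotopy-equivalence. They have the same space $SF^\pm$. So at least one of the two inclusions into $SF^\pm$ is not a homotopy-equivalence.

The supremum in the theorem is therefore at most $\eta_0$. By the prime number theorem for arithmetic progressions we can take $p=(1-o(1))r$, and then $\eta_0=(2+o(1))r^{-3/2}$. □

### 5.3 Maximal pairs of polygons

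Let $P\subset\operatorname{int}Q$ have $m$ and $n$ edges respectively, so that there are $n+m$ events. Call the pair *separated* if the $3(n+m)$ points $x,\varphi x,\varphi^2x$, with $x$ an event, lie in pairwise distinct components of $E/\mathbb Z$. Polarity preserves this property.

**Proposition 5.4** *Separated pairs exist for all $n,m\ge4$.*

**Proof** We start from the two squares of [11], §5, namely $Q=[-1,1]^2$ and $P=[-s,s]^2$ with $s=\sqrt2-1$. The triples
$$(-1,-1),\ (1,2s-1),\ (2s-1,1)\qquad\text{and}\qquad(-1,-s),\ (1,-s),\ (0,1)$$
are orbits of $\varphi$. Their rotations through multiples of a right angle give 24 distinct points, forming eight orbits with one event in each. By 4.2 the open arcs between these points miss $E$. So the pair is separated.

By polarity, it now suffices to add one edge to $P$ in a separated pair.

*Step 1: Moving the events into the interior of $E$.* Shrink $P$ slightly towards an interior point. The map $\varphi$ and the events move continuously, so the $3(n+m)$ points remain separated by points outside $E$. The map $\varphi$ increases strictly, so the vertex events become interior to $E$.

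For an old edge event $x$, the triangle $x,\varphi x,\varphi^2x$ contained $P$. Keep its third vertex, and replace its first side by the chord along the shrunken edge. The new triangle contains the new $P$, and its other two sides do not touch it. Hence the new edge event is also interior to $E$.

*Step 2: Splitting a component.* Let $[a,b]$ be the component of $E$ containing the event of an edge $uu'$ of $P$. There is no other event in $[a,b]$ or in its two images. The chords from $a$ and $b$ touch $P$ only at $u$ and $u'$ respectively. Since $a<b<\varphi a<\varphi b<a+1$, they cross at a point $w\in\operatorname{int}Q\setminus P$.

The points whose chord has $w$ strictly on its right form an open arc with ends $a$ and $b$. This arc does not contain $\varphi a$, because $w$ lies in the triangle $a,\varphi a,\varphi^2a$. It is therefore the arc $(a,b)$.

Replace $P$ by the convex hull of $P$ and $w$. This replaces the edge $uu'$ by two edges, with events $a$ and $b$, and changes $\varphi$ only on $(a,b)$. The set $E$ is unchanged outside $(a,b)$ and its two images. By 4.2, applied to the new pair, these three open arcs no longer meet $E$. The new pair is thus separated. □

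**End of the proof of Theorem 0.2** Take a separated pair. Evaluate the $n$ affine functions defining $Q$ at the $m$ vertices of $P$, and rescale the rows to have sum 1. This gives a positive stochastic matrix $V$ of rank 3, whose pair of polygons is projectively equivalent to $(P,Q)$. By 4.1, $SF(V)$ has at least $n+m$ components. By the bound of [11], it has exactly $n+m$. □

**Remark 5.5** Two questions remain. For $r\ge4$, Theorem 0.1 determines the highest degree of homology, but does not decide whether cells of dimension $k$ can always be avoided in a CW model of $SF(V)$. We have also not determined the largest number of components when $\min(n,m)=3$.
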